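# Private Everlasting Prediction with a Cube-Root Price of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private everlasting prediction when the query stream may be poisoned. A predictor receives a labeled sample and then classifies an unbounded stream of queries, while protecting the privacy of both. Each query comes from the data distribution with probability $\gamma$. Otherwise it is chosen by an adversary who has seen all earlier inputs and answers. For a class of VC dimension $d$, Stemmer (2024) showed that $\tilde O(d^2/(\alpha^2\epsilon^2\gamma))$ labeled examples suffice for error $\alpha$ and privacy parameter $\epsilon$. He asked whether a generic construction can have a sample complexity that grows more slowly than $1/\gamma$. We answer this question affirmatively: for every class, $\tilde O(d^2/(\alpha^{4/3}\epsilon^2\gamma^{1/3}))$ examples suffice. The same predictor tolerates a fraction of genuine queries that decays as $t^{-\kappa}$ in round $t$, for any fixed $\kappa<3/4$.

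## 1. Introduction

This work considers a service that is trained on sensitive data and then labels its users' queries, one at a time, for as long as they arrive. The service could learn a classifier with differential privacy and publish it, but this is impossible even for thresholds on the real line (Alon et al., 2019). It could instead keep the classifier hidden and privatize each answer (Dwork and Feldman, 2018). Then every answer uses up privacy budget, and composition supports only about $n^2$ answers from $n$ examples.

Naor et al. (2023) removed this limit by letting the predictor retrain on the queries it has answered. The queries then become training data and need protection as well. They called the task *private everlasting prediction*. It has been studied under two assumptions on the queries.

**(I) Genuine queries.** Suppose every query is drawn from the distribution of the training sample. Naor et al. (2023) showed that $\tilde O(d^2/(\alpha\epsilon^2))$ labeled examples then suffice for any class of VC dimension $d$. Here $\alpha$ is the error, $\epsilon$ is the privacy parameter, and $\tilde O$ hides logarithms of all parameters.

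**(II) Poisoned queries.** A predictor that learns from its users can be misled by them. Stemmer (2024) therefore introduced *private everlasting robust prediction*, in which a query is genuine only with probability $\gamma$. He showed that the generic construction extends to this model with

$$
\tilde O\left(\frac{d^2}{\alpha^2\,\epsilon^2\,\gamma}\right) \tag{1}
$$

examples. He also gave special constructions for rectangles and decision stumps whose dependence on $1/\gamma$ is polylogarithmic. He left open whether a generic construction can be linear in $1/\alpha$, or can grow more slowly than $1/\gamma$.

The factor $1/\gamma$ in (1) comes from composition. To replace its $n$ examples by $n$ genuine queries, the predictor must last $T\approx n/\gamma$ rounds. Composition requires $n\gtrsim\sqrt T$, which forces $n\gtrsim1/\gamma$. To do better, we have to beat composition for an arbitrary class, against an adaptive adversary who knows the training set, while keeping the queries private.

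### 1.1 Preview of Results

Our main result is a private everlasting robust predictor for every class of VC dimension $d$ (Algorithm 2, Theorems 5 and 6). Its sample complexity is

$$
\tilde O\left(\frac{d^2}{\alpha^{4/3}\,\epsilon^2\,\gamma^{1/3}}\right). \tag{2}
$$

This answers the question about $\gamma$. Up to logarithms, it also improves on (1) in $\alpha$ and matches it in $d$ and $\epsilon$. We do not obtain linear dependence on $1/\alpha$. The guarantee persists when the expected number of genuine queries among the first $t$ grows only as $t^{1/4+\nu}$, for any fixed $\nu>0$ (Corollary 7).

The improvement comes from a subroutine that answers $T$ adaptive, private queries from about $T^{1/4}$ examples. It keeps $K\approx\sqrt T$ hidden *teachers*. Each teacher stores a random $1/K$ fraction of the queries and assigns them labels of its own, at random. These labels restrict the hypotheses that the teacher considers later. The published answer is a noisy vote. Three properties make this work.

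- A teacher's vote is sensitive to the training set only when both labels fit its stored queries and the training set about equally well. Sauer's lemma bounds the total amount of such ambiguity on any fixed stream.
- The noisy vote hides each teacher, so the same bound holds on adaptive streams.
- Each query is stored by only a few teachers, so the same noise also hides the queries.

As a result, the training set pays for about $d\sqrt T$ ambiguous events instead of $T$ answers.

## 2. Problem Setting

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. For a distribution $D$ on $\mathcal X$, write $D(h\ne h')$ for the probability that $h$ and $h'$ disagree. All of $\alpha,\beta,\gamma,\epsilon,\delta$ lie in $(0,1]$. We make the usual measurability assumptions.

### 2.1 Everlasting and Robust Prediction

A predictor first receives a multiset $S$ of labeled examples. In each round $t=1,2,\dots$, it selects a hypothesis $f_t:\mathcal X\to\{0,1\}$, receives a query $x_t$, and outputs $f_t(x_t)$. The hypotheses and the predictor's coins are not revealed.

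**Definition (robust accuracy; Stemmer, 2024).** Let $S$ consist of $n$ independent draws from $D$, labeled by some $c\in\mathcal H$. In each round, independently of the past, the query is *genuine* with probability $\gamma$, meaning that it is a fresh draw from $D$. Otherwise an adversary chooses it, knowing $c$, $D$, $S$ and all earlier queries and answers. The predictor is *$(\alpha,\beta,\gamma,n)$-accurate* if, for every $c$, $D$ and adversary,

$$
\Pr\{\exists t:\ D(f_t\neq c)>\alpha\}\le\beta .
$$

### 2.2 Differentially Private Prediction

Two distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for every event $E$.

**Definition (privacy).** Consider the following game with a hidden bit $b$. An adversary chooses multisets $S^0,S^1$ that are equal, or that differ by adding, removing or replacing one example. The predictor receives $S^b$. The adversary then chooses all queries adaptively and sees their answers. If $S^0=S^1$, it may declare one round to be the *challenge*. In that round it submits $x^0,x^1\in\mathcal X\cup\{\bot\}$, the predictor receives $x^b$, and the answer is withheld. The predictor is *$(\epsilon,\delta)$-private* if, for every adversary and every finite number of rounds, the adversary's views under $b=0$ and $b=1$ are $(\epsilon,\delta)$-close.

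This game contains those of both Naor et al. (2023) and Stemmer (2024). The symbol $\bot$ means "no query". Our predictor replaces it by a fixed point of $\mathcal X$.

## 3. Background and Related Work

### 3.1 Private Learning and Prediction

**Learning.** A private learner gives an everlasting predictor that ignores its queries and so is immune to poisoning. This route requires finite Littlestone dimension (Alon et al., 2019). Moran and Yan (2026) give a sample complexity nearly linear in that dimension. Our result needs only finite VC dimension.

**Prediction.** Dwork and Feldman (2018) and Bassily et al. (2018) answer queries by aggregating hypotheses trained on disjoint blocks of the sample. Their approach needs a sample that grows as $\sqrt T$ for $T$ queries. Yan (2026) obtains polylogarithmic dependence on $T$ for every VC class when the stream is fixed in advance, and for halfspaces when it is adaptive. Those predictors do not protect the queries. To our knowledge, (1) is the best previous generic bound in the model of Section 2.

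### 3.2 Techniques from Earlier Work

Yan (2026) labels hard queries at random and uses Sauer's lemma to bound how often this happens on a fixed stream. Our Lemma 1 is a weighted version of that argument, based on the exponential mechanism of McSherry and Talwar (2007). The idea of defeating an adaptive adversary by privately aggregating about $\sqrt T$ independent copies of an algorithm is due to Hassidim et al. (2020).

Retraining on relabeled queries is the framework of Naor et al. (2023). The relabeling step is a form of LabelBoost (Beimel et al., 2021), combined with amplification by subsampling (Kasiviswanathan et al., 2011). Our epochs double in length and each batch of data is used once and then discarded, as in the private online learning algorithms of Sajed and Sheffet (2019) and Hu et al. (2021).

The new ingredients are the division of the queries among the teachers and a vote whose sensitivity is proportional to its ambiguity.

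## 4. A Private Ensemble for One Epoch

This section presents the subroutine that answers $T\ge100$ queries from a fixed multiset $S$.

**Parameters.** Set

$$
W=\frac{T}{\beta\delta\epsilon},\qquad \Lambda=20\ln W,\qquad \eta=W^{-5},\qquad \sigma^2=\frac1{32\Lambda},
$$

$$
K=\left\lceil \frac{50\Lambda^2\sqrt T}{\epsilon}\right\rceil,\qquad B=\left\lceil 60\sqrt{dK\Lambda^3}\right\rceil,\qquad \lambda=\frac1B .
$$

There are $K$ teachers and $B$ blocks, and $\eta$ is our unit of failure probability.

**Notation.** For a list $\tau$ of labeled points, let $\tau+(x,y)$ be the list with $(x,y)$ appended. Define

$$
L_S(\tau)=\min\{\text{number of errors of }h\text{ on }S:\ h\in\mathcal H\text{ is consistent with }\tau\},
$$

with $L_S(\tau)=\infty$ if no member of $\mathcal H$ is consistent with $\tau$. For every $x$,

$$
L_S(\tau)=\min_{y\in\{0,1\}}L_S(\tau+(x,y)). \tag{3}
$$

When $L_S(\tau)$ is finite, define the *gap* and the *ambiguity* of $x$ by

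$$
z_\tau(x)=L_S(\tau+(x,0))-L_S(\tau+(x,1)),\qquad a_\tau(x)=e^{-\lambda|z_\tau(x)|}.
$$

An infinite gap has ambiguity zero. Given a fallback function $g:\mathcal X\to[0,1]$, the *vote* of a teacher holding $\tau$ is

$$
v_\tau(x)=(1-a_\tau(x))\,\mathbf 1\{z_\tau(x)>0\}+a_\tau(x)\,g(x). \tag{4}
$$

> **Algorithm 1: Ensemble$(S,T)$**
>
> 1. Assign each example of $S$ to one of $B$ blocks, independently and uniformly. For each block, use a fixed rule to choose a member of $\mathcal H$ with the fewest errors on it. Let $g$ be the average of these $B$ hypotheses.
> 2. Give each teacher $j\in[K]$ an empty list $\tau_j$.
> 3. For $t=1,\dots,T$:
>    - Let $V_t=\frac1K\sum_j v_{\tau_j}$. Draw $\xi_t\sim N(0,\sigma^2)$ and select $f_t(x)=\mathbf 1\{V_t(x)+\xi_t>1/2\}$.
>    - Receive $x_t$ and output $f_t(x_t)$.
>    - Each teacher $j$ independently *keeps* $x_t$ with probability $1/K$. If it does, it draws $y\in\{0,1\}$ with probability proportional to $e^{-\lambda L_S(\tau_j+(x_t,y))}$ and appends $(x_t,y)$ to $\tau_j$.

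**Remarks for Algorithm 1.** (a) Every list stays consistent with some member of $\mathcal H$. (b) A teacher's labels need not agree with the published answers. (c) The fallback $g$ is needed because, for classes such as singletons, almost every query can be ambiguous at first.

We call $Y_t=V_t(x_t)+\xi_t$ the *score* of round $t$. The answer is a function of the score, so in the analysis we let the adversary see the scores. Let $a_{j,t}$ be the ambiguity of $x_t$ for teacher $j$ before its update in round $t$. Call teacher $j$ *good* if, at the end of the epoch,

$$
L_S(\tau_j)\le L_S(\emptyset)+2d\Lambda B\qquad\text{and}\qquad\sum_{t=1}^Ta_{j,t}\le6dK\Lambda. \tag{5}
$$

The next four lemmas hold for every $S$, realizable or not. Their full proofs are in Appendix B.

**Lemma 1.** *If $x_1,\dots,x_T$ are fixed in advance, each teacher is good with probability at least $1-2e^{-\Lambda}$.*

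*Proof sketch.* The probability of a teacher's final labeling decreases exponentially in its excess error and in the ambiguity of the queries it kept. There are at most $(T+1)^d$ labelings, so the one that occurs is rarely very improbable. The kept queries are a random $1/K$ fraction of the stream. ∎

**Lemma 2.** *Fix the assignment to blocks. Suppose each query is a function of $S$, of the earlier scores, and of randomness independent of the algorithm's coins. Then all teachers are good with probability at least $1-\eta$.*

*Proof sketch.* If teacher $j$'s vote is left out of the scores, the queries become independent of its coins and Lemma 1 applies. Leaving it out moves each score by at most $1/K$, which is hard to detect in $T$ rounds. ∎

We now state the privacy guarantees for the training set and for the queries.

**Lemma 3.** *Let $S$ and $S'$ differ by adding one example. For every adaptive query strategy without a challenge, the score sequences under $S$ and $S'$ are $(1,2\eta)$-close.*

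*Proof sketch.* One example changes a vote by at most $3\lambda a_{j,t}$. Its effect on a teacher's random label, measured in Rényi divergence, is also proportional to $a_{j,t}$. The total privacy loss is therefore governed by $\lambda^2$ times the total ambiguity, which (5) bounds. ∎

**Lemma 4.** *For every adaptive query strategy with at most one challenge, the sequences of scores outside the challenge round under $b=0$ and $b=1$ are $(\epsilon/2,2\eta)$-close.*

*Proof sketch.* With high probability at most $\Lambda$ teachers keep the challenge query. Each later score then moves by at most $\Lambda/K$. ∎

## 5. An Everlasting Robust Predictor

The full predictor runs Algorithm 1 in epochs of doubling length. At the end of an epoch it labels a subsample of that epoch's queries and uses it as the next training set. It never tries to decide which queries are genuine. The number $n\ge50$ is a public parameter. A subscript $r$ denotes a parameter of Section 4 computed from $T=T_r$.

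> **Algorithm 2: Everlasting-Ensemble**
>
> 1. Set $p=\epsilon/40$ and $T_r=2^r\lceil2n/\gamma\rceil$ for $r\ge0$.
> 2. Form $S_0$ by retaining each example of the input sample independently with probability $p$.
> 3. For $r=0,1,2,\dots$:
>    - Answer the next $T_r$ queries with Ensemble$(S_r,T_r)$.
>    - Form a list $U$ by retaining each of these queries independently with probability $p$.
>    - Draw a labeling $\tau$ of $U$ with probability proportional to $e^{-L_{S_r}(\tau)}$.
>    - Set $S_{r+1}=\tau$ and discard all other data.

**Theorem 5.** *Algorithm 2 is $(\epsilon,\delta)$-private.*

*Proof sketch.* A query affects the scores of its own epoch, which Lemma 4 covers. With probability $p$ it also enters the next training set. In that case it changes the distribution of the other labels by a factor of at most two, and Lemma 3 controls its effect on the next epoch. Subsampling reduces this constant privacy loss to $\epsilon/2$. The full proof is in Appendix C.1. ∎

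The proof gives an additive term of $4\eta_r$ for a challenge in epoch $r$. These terms sum to at most $\delta$ even when counted once per round. The predictor is therefore also *truly everlasting* in the sense of Stemmer (2024).

**Theorem 6.** *Algorithm 2 is $(\alpha,\beta,\gamma,n)$-accurate for some*

$$
n=O\left(\frac{d^2}{\alpha^{4/3}\epsilon^2\gamma^{1/3}}\,\log^{14/3}\frac{2d}{\alpha\beta\gamma\delta\epsilon}\right).
$$

*Proof sketch.* Each $S_r$ is labeled by some $c_r\in\mathcal H$ and contains $\Omega(2^r\epsilon n)$ genuine points. Every hypothesis that contributes to a vote makes few errors on $S_r$, or none on one of its blocks. These bounds are on the *number* of errors, so they apply to the genuine points however many poisoned points accompany them. Uniform convergence then gives error $\tilde O(dB_r/(2^r\epsilon n))$, where $B_r=\tilde O(\sqrt{d/\epsilon}\;T_r^{1/4})$. The distances between consecutive $c_r$ are much smaller and are summable. The full proof is in Appendix C.2. ∎

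The supply of genuine points grows as $T_r$, while the demand grows only as about $T_r^{1/4}$. The rate of genuine queries may therefore decay.

**Corollary 7.** *Fix $\kappa\in[0,3/4)$. Suppose that round $t$ is genuine with a predetermined probability $\gamma_t\ge\gamma\min\{1,(T_0/t)^\kappa\}$. Then Theorem 6 still holds, with a constant that depends on $\kappa$.*

## 6. Conclusion

We have shown that, for every VC class, robustness to poisoning costs a factor of at most $\tilde O((\alpha\gamma)^{-1/3})$ over the generic bound of Naor et al. (2023). The previous factor was $\tilde O((\alpha\gamma)^{-1})$.

We have no matching lower bound. It remains open whether every class admits polylogarithmic dependence on $1/\gamma$, or linear dependence on $1/\alpha$. Our exponent arises from two square roots: hiding a teacher for $T$ rounds takes about $\sqrt T$ teachers, and training $K$ teachers takes about $\sqrt K$ examples. Like the earlier generic constructions, ours is not computationally efficient in general.

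---

# APPENDIX

Appendix A collects standard facts. Appendix B proves the lemmas of Section 4, and Appendix C proves the results of Section 5.

## A. Useful Facts

**Fact 1 (Sauer's lemma).** $\mathcal H$ induces at most $(N+1)^d$ labelings of any $N$ points.

**Fact 2 (relative uniform convergence).** Let $x_1,\dots,x_N$ be independent draws from $D$. With probability at least $1-\rho$, all $h,h'\in\mathcal H$ satisfy

$$
N\cdot D(h\ne h')\le2\,|\{i:h(x_i)\ne h'(x_i)\}|+4\big(2d\ln(2N+1)+\ln(4/\rho)\big).
$$

This follows from Theorem 5.1 of Boucheron et al. (2005), applied to the sets $\{h\ne h'\}$, together with Fact 1 and the AM–GM inequality.

**Fact 3 (Gaussian likelihood ratios).** If $P=N(u,\sigma^2)$, $Q=N(u',\sigma^2)$ and $s>0$, then

$$
\mathbb E_P\big[(dP/dQ)^s\big]=\exp\left(\frac{s(s+1)(u-u')^2}{2\sigma^2}\right).
$$

**Fact 4 (privacy loss).** If $P\{\ln(dP/dQ)>\epsilon\}\le\delta$, then $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$.

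**Fact 5 (composition; Dwork and Roth, 2014, Appendix B).** Suppose the first outputs of two experiments are $(\epsilon_1,\delta_1)$-close. Suppose also that, given any common value of the first output, their second outputs are $(\epsilon_2,\delta_2)$-close. Then the pairs of outputs are $(\epsilon_1+\epsilon_2,\delta_1+\delta_2)$-close.

We also record some consequences of the parameter choices. Since $W\ge T\ge100$, we have $90\le\Lambda\le W$, $K\le51W^3\le W^4$ and $e^{-\Lambda/2}=W^{-10}$. Hence

$$
6(T+K)e^{-\Lambda/2}\le\eta,\qquad\ln(2T+1)\le\frac{\Lambda}{10},\qquad\Lambda\lambda\le\frac12,\qquad\frac{T\Lambda^2}{K^2\sigma^2}\le\frac{\epsilon^2}{64\Lambda}. \tag{6}
$$

## B. Proofs for the Ensemble

We draw each teacher's *coins* in advance. For every round they consist of the bit that says whether the query is kept and a uniform variable used to sample its label. Given $S$ and these coins, a teacher's list is a deterministic function of the queries it keeps.

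### B.1 Proof of Lemma 1

Fix a teacher and omit its index. Let $b_t$ indicate that it keeps $x_t$. Suppose it holds $\tau$ and keeps $x_t$. By (3), the normalizing constant of its draw is $e^{-\lambda L_S(\tau)}(1+a_t)$. It therefore chooses the label $y$ with probability

$$
\frac{\exp\big(-\lambda[L_S(\tau+(x_t,y))-L_S(\tau)]\big)}{1+a_t}.
$$

Condition on $b_1,\dots,b_T$ and multiply over the kept rounds. The exponents telescope, so a final list $\tau$ has probability $e^{-R(\tau)}$, where

$$
R(\tau)=\lambda\big[L_S(\tau)-L_S(\emptyset)\big]+\sum_{t=1}^T b_t\ln(1+a_t).
$$

Both terms of $R$ are nonnegative. The conditional expectation of $e^{R}$ is the number of possible final lists. By Fact 1, this is at most $(T+1)^d\le e^{d\Lambda}$. Markov's inequality gives $R\le2d\Lambda$, except with probability $e^{-\Lambda}$. This implies the first bound in (5).

The ambiguity $a_t$ is determined by the coins of earlier rounds, and $a_t\le1$. Hence

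$$
\mathbb E\big[(1+a_t)^{-b_t}\mid\text{earlier rounds}\big]=1-\frac{a_t}{K(1+a_t)}\le\exp\left(-\frac{a_t}{2K}\right).
$$

It follows that $\exp\big(\sum_ta_t/(2K)-\sum_tb_t\ln(1+a_t)\big)$ has expectation at most one. Except with a further probability $e^{-\Lambda}$, we obtain

$$
\sum_t\frac{a_t}{2K}\le R+\Lambda\le3d\Lambda .
$$

This is the second bound in (5). ∎

### B.2 Proof of Lemma 2

Fix a teacher $j$. Condition on the randomness of the query strategy and on the coins of all other teachers. Let $\omega$ denote the coins of teacher $j$. The earlier scores determine $x_t$ and the other teachers' votes in round $t$. Together with $\omega$, they also determine the vote of teacher $j$.

Let $P$ be the true law of $(\omega,Y_1,\dots,Y_T)$. Let $Q$ be the law obtained by generating each score as

$$
Y_t=\frac1K\sum_{i\ne j}v_{\tau_i}(x_t)+\xi_t .
$$

The event $E$ that teacher $j$ is not good is determined by $(\omega,Y_1,\dots,Y_T)$. Under $Q$, the scores are independent of $\omega$, and so are the queries. Conditioning on the queries and applying Lemma 1 gives $Q(E)\le2e^{-\Lambda}$.

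Given $\omega$ and the earlier scores, the means of $Y_t$ under $P$ and $Q$ differ by at most $1/K$. Applying Fact 3 with $s=1$ in each round, and then (6), yields

$$
\mathbb E_Q\big[(dP/dQ)^2\big]=\mathbb E_P[dP/dQ]\le\exp\left(\frac{T}{K^2\sigma^2}\right)\le2 .
$$

By the Cauchy–Schwarz inequality, $P(E)\le\sqrt{2Q(E)}\le2e^{-\Lambda/2}$. We remove the conditioning and take a union bound over the teachers. The total is $2Ke^{-\Lambda/2}\le\eta$. ∎

### B.3 Proof of Lemma 3

Fix the randomness of the query strategy. Couple the block assignments so that they agree on the common examples, and fix them too. We compare the laws $P$ and $P'$, under $S$ and $S'$, of an extended transcript. It records the scores, the keep bits and all labels drawn by the teachers. The strategy still sees only the scores. The argument is symmetric in $S$ and $S'$.

Fix the transcript before round $t$. It determines $x_t$ and every list. Primes denote quantities computed from $S'$, and we write $\bar a_t=\frac1K\sum_ja_{j,t}$.

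**Step 1: Sensitivity of a vote.** Whether $L_S(\tau)$ is finite does not depend on $S$. A teacher with an infinite gap therefore has the same vote and the same forced label in both experiments.

Adding an example increases each finite value of $L_S$ by zero or one. Finite gaps thus satisfy $|z-z'|\le1$. Only one block changes, so $|g(x_t)-g'(x_t)|\le1/B=\lambda$. As a function of the gap $z$ and the fallback value $g\in[0,1]$, the vote (4) is

$$
\varphi(z,g)=\begin{cases}g\,e^{\lambda z},&z\le0,\\ 1-(1-g)\,e^{-\lambda z},&z\ge0.\end{cases}
$$

This function is continuous. It satisfies $\partial_g\varphi=e^{-\lambda|z|}$, and $|\partial_z\varphi|\le\lambda e^{-\lambda|z|}$ for $z\ne0$. The vote of teacher $j$ therefore changes by at most $\lambda a_{j,t}(1+e^\lambda)\le3\lambda a_{j,t}$. Consequently,

$$
|V_t(x_t)-V_t'(x_t)|\le3\lambda\bar a_t .
$$

**Step 2: Privacy loss of one round.** Let $\ell_t$ be the conditional log-likelihood ratio of round $t$. Given the past, the score and the $K$ updates are independent. So $\mathbb E_P[e^{\Lambda\ell_t}\mid\text{past}]$ is a product of $K+1$ factors. By Fact 3, the factor of the score is at most

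$$
\exp\left(\frac{9\Lambda^2\lambda^2\bar a_t^2}{\sigma^2}\right)\le\exp\big(288\Lambda^3\lambda^2\bar a_t\big).
$$

Now consider a teacher with a finite gap that keeps $x_t$. Put $u=\lambda z$, $u'=\lambda z'$ and $\psi(w)=\ln(1+e^w)$. It draws the label $y$ with probability $e^{uy-\psi(u)}$ under $P$, and with probability $e^{u'y-\psi(u')}$ under $P'$. The logarithm of the $\Lambda$-th moment of this likelihood ratio under $P$ equals

$$
\psi\big(u+\Lambda(u-u')\big)-(\Lambda+1)\psi(u)+\Lambda\psi(u').
$$

Expand $\psi$ around $u$. The constant and linear terms cancel. All arguments lie within $\Lambda\lambda\le1/2$ of $u$, and there $\psi''(w)\le e^{-|w|}\le2a_{j,t}$. The display is therefore at most

$$
\tfrac12(\Lambda^2+\Lambda)\lambda^2\cdot2a_{j,t}\le2\Lambda^2\lambda^2a_{j,t}=:q,\qquad q\le\tfrac12 .
$$

The keep bit has the same law in both experiments. Averaging over it, the factor of teacher $j$ is at most $1+(e^q-1)/K\le e^{2q/K}$. The teachers together contribute at most $\exp(4\Lambda^2\lambda^2\bar a_t)$. Hence

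$$
\mathbb E_P\big[e^{\Lambda\ell_t}\mid\text{past}\big]\le\exp\big(300\Lambda^3\lambda^2\bar a_t\big). \tag{7}
$$

**Step 3: Total privacy loss.** The quantity $\bar a_t$ is determined by the past. By (7), the variable

$$
M=\exp\Big(\Lambda\sum_t\ell_t-300\Lambda^3\lambda^2\sum_t\bar a_t\Big)
$$

has expectation at most one under $P$. If all teachers are good, then

$$
300\Lambda^3\lambda^2\sum_t\bar a_t\le\frac{1800\,dK\Lambda^4}{B^2}\le\frac\Lambda2 .
$$

In that case $\sum_t\ell_t>1$ implies $M>e^{\Lambda/2}$. Lemma 2 and Markov's inequality give

$$
P\Big\{\sum_t\ell_t>1\Big\}\le\eta+e^{-\Lambda/2}\le2\eta .
$$

By Fact 4 and symmetry, the extended transcripts are $(1,2\eta)$-close. This persists when we retain only the scores and average over the variables that we fixed. ∎

### B.4 Proof of Lemma 4

The number $N_t$ of teachers that keep the query of round $t$ is binomial with mean one. Thus $\mathbb E e^{N_t}\le e^{e-1}<6$. Except with probability $6Te^{-\Lambda}\le\eta$, we have $N_t\le\Lambda$ in every round. This event depends only on the teachers' coins. Fix coins for which it holds, along with the block assignment and the randomness of the strategy.

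Fix a common sequence of earlier visible scores. The two experiments have then received the same queries, except possibly in the challenge round. Teachers that did not keep the challenge query hold the same lists in both. The conditional means of the next visible score therefore differ by at most $\Lambda/K$.

Let $\ell$ be the log-likelihood ratio of the visible scores, in either direction, and let $s=4\Lambda/\epsilon$. By Fact 3 and (6),

$$
\mathbb E\,e^{s\ell}\le\exp\left(\frac{s^2T\Lambda^2}{K^2\sigma^2}\right)\le e^{\Lambda/4}.
$$

Hence $\Pr\{\ell>\epsilon/2\}\le e^{\Lambda/4-2\Lambda}\le\eta$. We apply Fact 4, average over the fixed variables, and add the probability $\eta$ of the excluded coins. ∎

## C. Proofs for the Everlasting Predictor

### C.1 Proof of Theorem 5

Fix the adversary's randomness and a finite horizon. We show that the visible scores under $b=0$ and $b=1$ are $(\epsilon,\delta)$-close. They determine the adversary's view.

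**Step 1: The effect of one training example on the future.** Fix a strategy without a challenge for the epochs $r,r+1,\dots$. Let $G_r(S)$ be the law of the scores in these epochs when $S_r=S$. We claim that, for every labeled example $(x,y)$ and every event $E$,

$$
G_r\big(S+(x,y)\big)(E)\le e^2\,G_r(S)(E)+2\eta_r . \tag{8}
$$

By Lemma 3, the scores of epoch $r$ are $(1,2\eta_r)$-close. They determine the queries of the epoch, so given the scores, $U$ has the same law in both experiments. Adding an example multiplies each weight $e^{-L_S(\tau)}$ by a number in $[e^{-1},1]$. The two conditional laws of $S_{r+1}$ are therefore $(1,0)$-close. Later epochs depend on $S$ only through these scores and $S_{r+1}$. Fact 5 now gives (8).

**Step 2: Subsampling.** Let $Q,Q^0,Q^1$ be distributions with

$$
Q^b(E)\le15\,Q(E)+2\eta\qquad\text{for all events }E\text{ and }b\in\{0,1\}. \tag{9}
$$

Put $P^b=(1-p)Q+pQ^b$. Since $P^{1-b}\ge(1-p)Q$,

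$$
P^b(E)\le(1+14p)\,Q(E)+2\eta\le\frac{1+14p}{1-p}\,P^{1-b}(E)+2\eta .
$$

The last fraction is at most $e^{16p}\le e^{\epsilon/2}$. Hence $P^0$ and $P^1$ are $(\epsilon/2,2\eta)$-close.

**Step 3: Neighboring input samples.** Condition on which of the common examples enter $S_0$, and call the resulting multiset $S$. Let $Q=G_0(S)$. If $S^b$ has an example $(x,y)$ outside the common part, let $Q^b=G_0(S+(x,y))$. Otherwise let $Q^b=Q$. The scores have law $(1-p)Q+pQ^b$, and (8) implies (9). The two laws are thus $(\epsilon/2,2\eta_0)$-close, and $2\eta_0\le\delta$.

**Step 4: A challenge in epoch $r$.** Now let $S^0=S^1$. Condition on a complete history up to the start of epoch $r$ in which no challenge has occurred. Such histories have the same law under both values of $b$, and they fix $S_r$. By Lemma 4, the visible scores of epoch $r$ are $(\epsilon/2,2\eta_r)$-close.

Condition also on a value of these scores for which the challenge occurs in epoch $r$. The two query sequences then differ only in the challenge query $x^b$. The discarded teachers, blocks and noise have no further influence on the future. Finally, condition on the list $U^-$ of the other queries that enter $U$.

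Let $Q$ be the law of the later scores when the challenge query does not enter $U$. Let $Q^b$ be their law when it does. Let $\pi$ and $\pi^b$ be the corresponding marginal laws of the labeling of $U^-$. By (3), every labeling $\tau$ of $U^-$ satisfies

$$
e^{-L_{S_r}(\tau)}\le\sum_{y\in\{0,1\}}e^{-L_{S_r}(\tau+(x^b,y))}\le2e^{-L_{S_r}(\tau)}.
$$

It follows that $\pi^b(\tau)\le2\pi(\tau)$. Applying (8) in epoch $r+1$, for either label of $x^b$, gives

$$
Q^b(E)\le\sum_\tau\pi^b(\tau)\big[e^2G_{r+1}(\tau)(E)+2\eta_{r+1}\big]\le2e^2Q(E)+2\eta_r .
$$

Since $2e^2<15$, Step 2 shows that the later scores are $(\epsilon/2,2\eta_r)$-close. This remains true after averaging over $U^-$.

Let $C_r$ be the event that the challenge occurs in epoch $r$. Fact 5 and averaging over the histories give, for every event $E$ of the visible scores,

$$
\Pr\nolimits_b(E\cap C_r)\le e^\epsilon\Pr\nolimits_{1-b}(E\cap C_r)+4\eta_r .
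$$

Transcripts without a challenge have the same probability under both values of $b$. Summing over $r$ and using $\sum_r4\eta_r\le8W_0^{-5}\le\delta$ completes the proof. ∎

### C.2 Proofs of Theorem 6 and Corollary 7

We prove Corollary 7. Theorem 6 is the case $\kappa=0$.

Call a point of $S_r$ *genuine* if it comes from the input sample or from a genuine query. Let $\mu_r$ be the expected number of such points. Then $\mu_0=pn$. For $r\ge1$, epoch $r-1$ ends before round $2^rT_0$, so each of its rounds is genuine with probability at least $\gamma2^{-\kappa r}$. Hence, for all $r\ge0$,

$$
2^{(1-\kappa)r}pn\le\mu_r\le T_r .
$$

**Step 1: Choice of $n$.** We choose $n$ so that

$$
\mu_r\ge\frac{256\,d\Lambda_rB_r}{\alpha}\qquad\text{for all }r\ge0. \tag{10}
$$

We have $B_r=O(\sqrt{d/\epsilon}\,\Lambda_r^{5/2}T_r^{1/4})$, $T_r\le3\cdot2^rn/\gamma$ and $\Lambda_r\le(r+1)\Lambda_0$. So (10) holds if, for a large absolute constant $C$,

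$$
n^{3/4}\ge C\,\frac{d^{3/2}\Lambda_0^{7/2}}{\alpha\,\epsilon^{3/2}\gamma^{1/4}}\cdot\sup_{r\ge0}\,(r+1)^{7/2}\,2^{-(3/4-\kappa)r}.
$$

The supremum is finite and depends only on $\kappa$. Since $\Lambda_0=O(\log(n/(\beta\gamma\delta\epsilon)))$, some $n$ of the order stated in Theorem 6 satisfies this inequality.

**Step 2: Good events.** Let $c_0=c$, and let $c_{r+1}\in\mathcal H$ attain the minimum defining $L_{S_r}(S_{r+1})$. Then $c_r$ labels all of $S_r$ correctly, so $L_{S_r}(\emptyset)=0$. Fix an epoch $r$ and omit the subscript on its parameters. Each of the following four events fails with probability at most $\eta$.

*(i) All teachers are good.* This is Lemma 2, applied conditionally on the history before the epoch and on the block assignment. The genuine draws, and the indicators of which rounds are genuine, form part of the strategy's independent randomness.

*(ii) Every noise variable satisfies $|\xi_t|<1/4$.* The Gaussian tail bound gives a failure probability of at most $2Te^{-\Lambda}$.

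*(iii) The hypothesis $c_{r+1}$ makes at most $2d\Lambda$ errors on $S_r$.* The labeling of $U$ by $c_r$ has weight one. By Fact 1, the labelings with $L_{S_r}>2d\Lambda$ have total weight at most $(T+1)^de^{-2d\Lambda}\le e^{-\Lambda}$.

*(iv) Every block contains at least $\mu/(2B)$ genuine points. Moreover, if $A$ is a block or all of $S_r$, and $A$ contains $N$ genuine points, then*

$$
N\cdot D(h\ne h')\le2\,|\{x\in A:h(x)\ne h'(x)\}|+8d\Lambda\qquad\text{for all }h,h'\in\mathcal H, \tag{11}
$$

*where points are counted with multiplicity.*

To prove (iv), note that the number of genuine points in a block is a sum of independent indicators. By (10), its mean is $\mu/B\ge8\Lambda$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-\Lambda}$.

Next, draw a potential genuine point for every round in advance. The indicators of being genuine, of being retained, and of belonging to a given block are independent of these points and of the input sample. Given the indicators, the genuine points of $A$ are therefore $N\le T$ independent draws from $D$. Fact 2 with $\rho=e^{-\Lambda}$, together with (6), gives (11) with only the genuine points counted on the right. Counting the other points can only increase that side.

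Since $B\le\mu\le T$, the total failure probability of (iv) is at most $(2B+1)e^{-\Lambda}\le\eta$.

As $\sum_r4\eta_r\le\beta$, all four events hold in all epochs with probability at least $1-\beta$. We assume this from now on.

**Step 3: Error within an epoch.** A block hypothesis agrees with $c_r$ on its block. By (iv), its distance from $c_r$ under $D$ is at most $16d\Lambda B/\mu$. Averaging over the blocks,

$$
\mathbb E_{x\sim D}|g(x)-c_r(x)|\le\frac{16d\Lambda B}\mu .
$$

Fix a round $t$ and a teacher $j$, and let $h_j\in\mathcal H$ attain the current value of $L_{S_r}(\tau_j)$. This value never decreases during the epoch. So by (i), $h_j$ makes at most $2d\Lambda B$ errors on $S_r$. The set $S_r$ has at least $\mu/2$ genuine points, and (11) gives

$$
D(h_j\ne c_r)\le\frac{4d\Lambda B+8d\Lambda}{\mu/2}\le\frac{16d\Lambda B}\mu .
$$

If $z_{\tau_j}(x)\ne0$, the minimality of $h_j$ implies $h_j(x)=\mathbf 1\{z_{\tau_j}(x)>0\}$. If $z_{\tau_j}(x)=0$, the vote equals $g(x)$. In both cases the vote is a convex combination of $h_j(x)$ and $g(x)$, so

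$$
|v_{\tau_j}(x)-c_r(x)|\le|h_j(x)-c_r(x)|+|g(x)-c_r(x)| .
$$

Averaging over the teachers gives $\mathbb E_{x\sim D}|V_t(x)-c_r(x)|\le32d\Lambda B/\mu$. By (ii), $f_t(x)\ne c_r(x)$ implies $|V_t(x)-c_r(x)|\ge1/4$. Markov's inequality and (10) yield

$$
D(f_t\ne c_r)\le\frac{128\,d\Lambda B}\mu\le\frac\alpha2 . \tag{12}
$$

**Step 4: Drift between epochs.** By (iii), (11) and (10),

$$
D(c_{r+1}\ne c_r)\le\frac{24\,d\Lambda_r}{\mu_r}\le\frac\alpha{10B_r}.
$$

Since $B_r\ge60\,T_r^{1/4}\ge60\cdot2^{r/4}$, these distances sum to less than $\alpha/2$. Thus $D(c_r\ne c)\le\alpha/2$ for every $r$. Together with (12), this gives $D(f_t\ne c)\le\alpha$ in every round. ∎
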